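\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Least-budget output consensus by time-invariant linear relative-output protocols for a class of descriptor multiagent systems: a Hele-Shaw solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least energy budget with which identical linear time-invariant protocols of arbitrary order, driven only by relative outputs, achieve output consensus on connected undirected topologies. The agents are stabilizable impulse-free descriptor systems with an exponentially unstable observable mode, whose outputs contain no static modes and determine the nondecaying observable modes. The budget is measured by its worst-case ratio to the centralized minimum energy. Firstly, for a fixed topology whose nonzero Laplacian eigenvalues are only known to lie in an interval, the least ratio is shown to be the same for all such agents. It is the value of an infinite-dimensional linear program, and it is approached by protocols built from conformal maps onto Hele-Shaw domains. Then, for each known topology, the same program is shown to give the best ratio valid for all such agents. For a star with $N$ agents, this ratio is asymptotic to $2(\log N)^2/(\pi^2\log\log N)$. Finally, for first-order agents and an interval with endpoint ratio $\kappa>1$, arbitrarily fast switching strictly raises the least ratio, to $(\kappa+1)^2/(4\kappa)$.
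\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} of unstable agents cannot be reached for free. Even a central controller that knows every state must spend a definite amount of control energy to keep the agents from drifting apart. A distributed protocol sees only relative outputs and usually spends more. When the energy supply is limited, one needs to know how much more.

Xi \emph{et al.} \cite{xi} formulated this as limited-budget output consensus for descriptor multiagent systems. They gave matrix inequalities that involve the extreme nonzero Laplacian eigenvalues and compare a prescribed budget with the initial output disagreement. These conditions are only sufficient. When they fail, it is not known whether the budget is too small or the design is poor.

Other work on energy-optimal consensus is of two kinds. When the topology is free, the optimal controller is known and uses a complete graph \cite{cao,thun}. When the topology is prescribed, the design problem is nonconvex, and it has been restricted or modified. Zhang and Hu \cite{zhang} optimized static gains of Riccati type together with the edge weights. Chen and Chen \cite{chen} replaced the energy by a network approximation that a distributed law can minimize. Jiao \emph{et al.} \cite{jiao1,jiao2} designed static and dynamic protocols that are suboptimal for quadratic costs.

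After diagonalization of the Laplacian matrix, one controller has to serve a family of loops with different gains. Two special cases are classical. For a single gain, the least squared $H_2$ norm of the complementary sensitivity under state feedback is twice the sum of the unstable poles \cite{bras}. For an interval of gains and no cost, conformal mapping decides whether a scalar loop can be stabilized \cite{khar}. To our knowledge, the combined problem has not been solved, and three questions remain: (i) What is the least budget over protocols of all orders, and which protocols approach it? (ii) How does it depend on the agent dynamics? (iii) How much of it is due to switching?

We study these questions for linear time-invariant protocols that do not exchange protocol states, on connected undirected topologies, and for agents satisfying Assumptions 1 and 2 below. The main result is Theorem 2. If the nonzero Laplacian eigenvalues range over an interval $\Lambda$, then the least budget is the centralized minimum multiplied by a number $c(\Lambda)$ that does not depend on the agents. This number is the value of a linear program over subharmonic functions. It is also the supremum of the arrival times of a family of Hele-Shaw flows, and conformal maps onto the flow domains give protocols that approach it. For a known topology with nonzero spectrum $\Lambda$, the factor $c(\Lambda)$ suffices for all agents in the class, and it is exact for single-input agents with one unstable pole. Theorem 3 determines the effect of fast switching for first-order agents, and Theorem 4 gives sharp asymptotics for stars.

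The lower bound uses the Poisson integral argument behind the Bode sensitivity integral \cite{freu}. The upper bound uses the reactance transformation of filter theory, whose effect on Gramians was studied in \cite{mull}. That the two bounds meet rests on a theorem of Hedenmalm and Shimorin \cite{hs}, and on a biharmonic positivity argument from Bergman space theory \cite{dkss}. Background on Hele-Shaw flow and its obstacle formulation can be found in \cite{rwn}.

\section{Problem description}
Consider $N\ge2$ identical agents
\begin{equation}\label{agent}
E\dot x_m=Ax_m+Bu_m,\qquad y_m=Cx_m,\qquad u_m\in\mathbb R^k,\qquad m=1,\dots,N.
\end{equation}

\begin{asm}
The pair $(E,A)$ is regular and impulse-free, and $\ker E\subset\ker C$.
\end{asm}

In Weierstrass form, the static part of $x_m$ is then a linear function of $u_m$ and does not enter $y_m$. Removing it and the unobservable dynamic part leaves an observable system
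\[
\dot x_{om}=A_ox_{om}+B_ou_m,\qquad y_m=C_ox_{om}.
\]
Let $x_m^+$ be the spectral component of $x_{om}$ for the eigenvalues of $A_o$ with nonnegative real part, so that $\dot x_m^+=A_+x_m^++B_+u_m$. Then $h=\tr A_+$ is the sum of the eigenvalues of $A_o$ in the open right half-plane. We call these the unstable poles and count them with multiplicity.

\begin{asm}
The pair $(A_o,B_o)$ is stabilizable, $h>0$, and $x_m^+=Hy_m$ for some matrix $H$.
\end{asm}

The last condition is unavoidable if the energy is to be bounded by a multiple of the squared initial output disagreement, as in \cite{xi}. Indeed, initial states in $\ker C_o$ then produce no control, so consensus forces them into the stable subspace of $A_o$.

A topology is a connected undirected graph with weights $w_{mj}=w_{jm}\ge0$ and Laplacian matrix $L$. A protocol is any real system of finite order of the form
\begin{equation}\label{prot}
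\dot z_m=A_cz_m+B_c\tilde y_m,\qquad u_m=C_cz_m+D_c\tilde y_m,\qquad
\tilde y_m=\sum_{j}w_{mj}(y_j-y_m).
\end{equation}
The closed loop is regular and impulse-free by Assumption 1. We say that it \emph{achieves consensus} if $x_{om}-x_{oj}\to0$ and $z_m-z_j\to0$ for all $m,j$ and all initial values. This implies output consensus. The energy is evaluated with $z_m(0)=0$ and equals
\[
J_{\rm e}=\sum_{m=1}^N\int_0^\infty\|u_m\|^2\dd t .
\]
A positive definite input weight can be absorbed into $B$. Unlike the protocol of \cite{xi}, protocol \eqref{prot} does not transmit $z_m$ to neighbors, a resource for which $J_{\rm e}$ makes no charge. Our lower bounds do not apply to protocols that do.

For $\alpha>0$, let $P_\alpha$ be the inverse of
$\int_0^\infty e^{-(A_++\alpha I)t}B_+B_+^Te^{-(A_++\alpha I)^Tt}\dd t$, as in \cite{zhou}. Then $P_\alpha>0$ and
\begin{equation}\label{ric}
A_+^TP_\alpha+P_\alpha A_+-P_\alpha B_+B_+^TP_\alpha=-2\alpha P_\alpha .
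\end{equation}
As $\alpha\downarrow0$, the matrix $P_\alpha$ decreases to some $P_0\ge0$. Multiplying \eqref{ric} by $P_\alpha^{-1}$, taking traces and passing to the limit gives
\begin{equation}\label{trace}
\tr(B_+^TP_0B_+)=2h.
\end{equation}
With bars denoting averages over the agents, put
\[
J_{\rm c}=\sum_m(x_m^+(0)-\bar x^+(0))^TP_0(x_m^+(0)-\bar x^+(0)),\qquad
\Delta_0=\sum_m\|x_{om}(0)-\bar x_o(0)\|^2 .
\]
Completing squares in \eqref{ric} shows that $J_{\rm c}$ is the infimal energy with which a central controller makes the $x_{om}$ agree. By Assumption 2, it can be computed from the initial outputs.

\begin{df}
Let $\mathcal G$ be a family of fixed or switching topologies. The \emph{least budget factor} $\gamma^*(\mathcal G)$ is the infimum of the numbers $\gamma$ with the following property. For every $\varepsilon>0$, one protocol \eqref{prot} achieves consensus on every member of $\mathcal G$ and satisfies
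\begin{equation}\label{budget}
J_{\rm e}\le\gamma J_{\rm c}+\varepsilon\Delta_0
\end{equation}
on every member and for all initial agent states.
\end{df}

The term $\varepsilon\Delta_0$ accounts for modes on the imaginary axis, which require a positive but arbitrarily small energy.

\section{Problem transformation}
In this section and the next, $\mathcal G$ consists of fixed topologies, and $\Lambda$ is the set of all their nonzero Laplacian eigenvalues. We assume that $\Lambda$ is a finite set or a compact interval, with extreme points $0<\lmin<\lmax$, and we put $\kappa=\lmax/\lmin$. For $\lambda\in\Lambda$, write $\mu=\lambda/\lmin$ and
\[
\tau_\lambda(\xi)=\frac{\mu\xi}{1+(\mu-1)\xi},\qquad
X=\{\xi\in\mathbb C:\ 1+(\mu-1)\xi\ne0\ \text{for all }\lambda\in\Lambda\}.
\]
If $\Lambda$ is an interval, then $X=\mathbb C\setminus(-\infty,-1/(\kappa-1)]$ is simply connected. Let $\mathbb H=\{\re s>0\}$, and let $\overline{\mathbb H}$ be its closure including $\infty$. A function $\Phi$ is called real if $\Phi(\bar s)=\overline{\Phi(s)}$.

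\begin{df}
A real holomorphic map $\Phi:\overline{\mathbb H}\to X$ is \emph{admissible} if $\Phi(1)=1$ and $\Phi(\infty)=0$. We set
\[
e_\lambda(\Phi)=\frac1{4\pi}\int_{\mathbb R}|\tau_\lambda(\Phi(i\omega))|^2\dd\omega,\qquad
c^+(\Lambda)=\inf_{\Phi\ \rm admissible}\ \max_{\lambda\in\Lambda}e_\lambda(\Phi).
\]
\end{df}

For example, $2/(s+1)$ is admissible. An admissible map has compact range in $X$ and is $O(1/s)$ at infinity, so $e_\lambda(\Phi)$ is finite and continuous in $\lambda$. The first lemma turns a scalar admissible map into a protocol for agents of any order.

\begin{lem}\label{real}
If $\Phi$ is admissible, $\gamma>\max_\lambda e_\lambda(\Phi)$ and $\varepsilon>0$, then some protocol achieves consensus and satisfies \eqref{budget} on $\mathcal G$.
\end{lem}

\emph{Proof}: Put $\zeta=(s-1)/(s+1)$. The function $\Phi/(1-\zeta)$ is holomorphic on $|\zeta|\le1$. Replacing it by a Taylor polynomial of high degree preserves admissibility and changes $e_\lambda$ arbitrarily little, uniformly in $\lambda$. We may therefore assume $\Phi=n(s)/(s+1)^q$ with $\deg n<q$. Since $\Phi(1)=1$, we have $(s+1)^q-n=(s-1)d$ with $d$ monic of degree $q-1$.

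Let $(\mathsf a,\mathsf b,\mathsf c,\mathsf d)$ realize $n/(\lmin d)$, with $\det(sI-\mathsf a)=d$. Apply this controller to $\dot x=x+u$ with measurement $-\lambda x$. The closed-loop matrix and the row giving $u$ are
\[
\mathcal A_\lambda=\begin{bmatrix}1-\lambda\mathsf d&\mathsf c\\-\lambda\mathsf b&\mathsf a\end{bmatrix},\qquad
\mathcal C_\lambda=\begin{bmatrix}-\lambda\mathsf d&\mathsf c\end{bmatrix}.
\]
The characteristic polynomial $(s-1)d+\mu n=(s+1)^q(1+(\mu-1)\Phi)$ is Hurwitz. For $x(0)=1$ and zero controller state, the Laplace transform of $u$ is $-\tau_\lambda(\Phi)$. Hence the solution $\Pi\ge0$ of
$\mathcal A_\lambda^T\Pi+\Pi\mathcal A_\lambda=-\mathcal C_\lambda^T\mathcal C_\lambda$
satisfies $\Pi_{11}=2e_\lambda(\Phi)$.

For the given agents, put $G=B_+^TP_\alpha/2$ and $A_\alpha=A_+-B_+G$. By \eqref{ric},
\begin{equation}\label{loss}
A_\alpha^TP_\alpha+P_\alpha A_\alpha=-2\alpha P_\alpha,\qquad P_\alpha B_+G=2G^TG .
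\end{equation}
Use the protocol
\begin{equation}\label{opt}
\dot z_m=(I\otimes A_\alpha+\mathsf a\otimes B_+G)z_m+(\mathsf b\otimes B_+G)H\tilde y_m,\qquad
u_m=(\mathsf c\otimes G)z_m+\mathsf d\,GH\tilde y_m .
\end{equation}
Diagonalize $L$ orthogonally. The average mode uses no energy because $z_m(0)=0$. In a mode with eigenvalue $\lambda\in\Lambda$, the vector $\chi=(x^+,z)$ obeys
\[
\dot\chi=(I\otimes A_\alpha+\mathcal A_\lambda\otimes B_+G)\chi,\qquad u=(\mathcal C_\lambda\otimes G)\chi .
\]
For $\mathcal V=\chi^T(\Pi\otimes P_\alpha)\chi$, identities \eqref{loss} give
\[
\dot{\mathcal V}=-2\alpha\mathcal V+2\chi^T\big((\mathcal A_\lambda^T\Pi+\Pi\mathcal A_\lambda)\otimes G^TG\big)\chi=-2\alpha\mathcal V-2\|u\|^2 .
\]
Thus the energy of this mode is at most $\mathcal V(0)/2=e_\lambda(\Phi)\,x^+(0)^TP_\alpha x^+(0)$. Summing over the modes and taking $\alpha$ small gives \eqref{budget}.

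The same computation, with $\Pi$ replaced by a positive definite Lyapunov matrix of $\mathcal A_\lambda$, shows that $\chi$ decays exponentially from every initial value. The rest of $x_o$ is a stable system driven by $u$, so consensus follows. $\blacksquare$

For the lower bound, let $Y\subset\mathbb C$ be any domain containing $[0,1]$, and let $\widetilde Y$ be its universal cover. Fix one lift of $[0,1]$ and call its endpoints $\tilde0$ and $\tilde1$. Functions on $Y$, including the coordinate $\xi$, are also regarded as functions on $\widetilde Y$.

\begin{df}
Let $f\ge0$ be continuous on $Y$, with $f=O(|\xi|^2)$ at $0$. A \emph{minorant of $f$ of level $\theta\ge0$} is a continuous subharmonic function $U:\widetilde Y\setminus\{\tilde1\}\to\mathbb R$ such that $U\le f$, $U=O(|\xi|^2)$ at $\tilde0$, and $U-2\theta\log|\xi-1|$ extends continuously to $\tilde1$.
\end{df}

\begin{lem}\label{sum}
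Let $f$ have a minorant of level $\theta$. Let $T$ be a real holomorphic $k\times k$ matrix function on $\overline{\mathbb H}$ with $T(\infty)=0$, whose eigenvalues $\xi_1(s),\dots,\xi_k(s)$ lie in $Y$. Suppose that $p_1,\dots,p_q\in\mathbb H$ are among the zeros of $\det(I-T)$, counted with multiplicity. If $Y$ is simply connected, or if $k=q=1$ and $p_1$ is real, then
\begin{equation}\label{sumrule}
\frac1{2\pi}\int_{\mathbb R}\sum_{j=1}^kf(\xi_j(i\omega))\dd\omega\ \ge\ 2\theta\sum_{l=1}^q\re p_l .
\end{equation}
\end{lem}

\emph{Proof}: Put $\mathcal B(s)=\prod_l(s-p_l)/(s+\bar p_l)$ and $F(\omega)=\sum_jf(\xi_j(i\omega))$.

Suppose first that $Y$ is simply connected. An isolated point is removable for a continuous subharmonic function, so $U_0=U-2\theta\log|\xi-1|$ is subharmonic on $Y$. The sum $\sum_jU_0(\xi_j(s))$ is continuous. Outside a discrete set the eigenvalues are locally holomorphic, so the sum is subharmonic there, and hence everywhere. Therefore
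\[
W(s)=\sum_jU(\xi_j(s))-2\theta\log|\mathcal B(s)|
=\sum_jU_0(\xi_j(s))+2\theta\log\left|\frac{\det(I-T(s))}{\mathcal B(s)}\right|
\]
is subharmonic in $\mathbb H$.

In the second case, lift $T$ to $\widetilde T:\overline{\mathbb H}\to\widetilde Y$ with $\widetilde T(\infty)=\tilde0$. The path $T([p_1,\infty])$ joins $1$ to $0$ inside one interval of $Y\cap\mathbb R$, so $\widetilde T(p_1)=\tilde1$. Put $W=U\circ\widetilde T-2\theta\log|\mathcal B|$. The second expression above is valid near every preimage of $\tilde1$, so $W$ is again subharmonic.

In both cases $W$ is upper semicontinuous on $\overline{\mathbb H}$, and $W(i\omega)\le F(\omega)$. Hence, for $\sigma>0$,
\begin{equation}\label{pois}
\sigma W(\sigma)\le\frac1\pi\int_{\mathbb R}\frac{\sigma^2}{\sigma^2+\omega^2}F(\omega)\dd\omega .
\end{equation}
As $\sigma\to\infty$, the eigenvalues are $O(1/\sigma)$, so the terms of $W$ containing $U$ are $O(\sigma^{-2})$. Also $-\sigma\log|\mathcal B(\sigma)|\to2\sum_l\re p_l$. The limit of \eqref{pois} is \eqref{sumrule}. $\blacksquare$

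For a probability measure $\nu$ on $\Lambda$, define $f_\nu(\xi)=\int|\tau_\lambda(\xi)|^2\dd\nu(\lambda)$ on $X$, and set
\begin{equation}\label{lp}
c(\Lambda)=\sup\{\theta:\ f_\nu\text{ has a minorant of level }\theta\text{ for some }\nu\}.
\end{equation}
All constraints in \eqref{lp} are linear in $(\nu,U,\theta)$, and none involves the agents.

\begin{thm}\label{sand}
Under Assumptions 1 and 2, $c(\Lambda)\le c^+(\Lambda)$ and $\gamma^*(\mathcal G)\le c^+(\Lambda)$. Moreover, $c(\Lambda)\le\gamma^*(\mathcal G)$ in each of the following cases:

(a) $\Lambda$ is an interval;

(b) the agents have one input and exactly one unstable pole.
\end{thm}

\emph{Proof}: Let $f_\nu$ have a minorant of level $\theta$. Lemma \ref{sum} with $T=\Phi$ and $p_1=1$ gives
\begin{equation}\label{weak}
\int e_\lambda(\Phi)\dd\nu\ge\theta\qquad\text{for every admissible }\Phi .
\end{equation}
This proves the first inequality. The second is Lemma \ref{real}.

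Now let a protocol with transfer matrix $K(s)$ achieve consensus and satisfy \eqref{budget}. Put
\[
\Gamma=KC_o(sI-A_o)^{-1}B_o,\qquad T_\lambda=\lambda\Gamma(I+\lambda\Gamma)^{-1},\qquad T=T_{\lmin}.
\]
For every $\lambda\in\Lambda$, the closed-loop polynomial
$d_\lambda=\det(sI-A_o)\det(sI-A_c)\det(I+\lambda\Gamma)$
is Hurwitz. Thus $T$ is stable and strictly proper, and
\[
\det(I+(\mu-1)T)=\frac{d_\lambda}{d_{\lmin}},\qquad
\det(I-T)=\frac{\det(sI-A_o)\det(sI-A_c)}{d_{\lmin}} .
\]
So the eigenvalues $\xi_j$ of $T$ lie in $X$ on $\overline{\mathbb H}$, and $\det(I-T)$ vanishes at the unstable poles.

Choose a topology in $\mathcal G$ with eigenvalue $\lambda$ and unit eigenvector $(v_m)$. If $x_{om}(0)$ is $v_m$ times the $j$th column of $B_o$, then the transform of $u_m$ is $-v_m$ times the $j$th column of $T_\lambda$. Summing \eqref{budget} over $j$ and using \eqref{trace} gives
\[
\frac1{2\pi}\int_{\mathbb R}\|T_\lambda(i\omega)\|_F^2\dd\omega\le2h\gamma+\varepsilon\|B_o\|_F^2 .
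\]
Since $T_\lambda=\tau_\lambda(T)$, Schur's inequality gives $\|T_\lambda\|_F^2\ge\sum_j|\tau_\lambda(\xi_j)|^2$. Integrate against $\nu$ and apply Lemma \ref{sum}, which covers both (a) and (b). The result is $2h\theta\le2h\gamma+\varepsilon\|B_o\|_F^2$. As $\varepsilon$ is arbitrary, $\theta\le\gamma$. $\blacksquare$

\section{Fixed communication topology cases}
The problem defining $c^+(\Lambda)$ is nonconvex. This section shows that its value nevertheless equals $c(\Lambda)$. We use the following Hele-Shaw analogue of Hadamard's theorem.

\begin{lem}[Hedenmalm and Shimorin \cite{hs}]\label{HS}
Let $S$ be a complete, simply connected, real-analytic Riemannian surface of negative curvature, with area measure $\Sigma$, and let $p\in S$. There is a diffeomorphism of $\mathbb R^2$ onto $S$, taking $0$ to $p$, with the following property. For each $\theta>0$, the image $D(\theta)$ of the open disc of radius $\sqrt\theta$ about $0$ has real-analytic boundary, and
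\[
\int_{D(\theta)}g\dd\Sigma=\pi\theta\,g(p)
\]
for all bounded harmonic functions $g$ on $D(\theta)$.
\end{lem}

The domain $D(\theta)$ is the region filled at time $\theta$ by a fluid injected at $p$. Let $\nu_0$ be the uniform probability measure on $\Lambda$. For $0<\eta<1$, let $\mathcal M_\eta$ be the set of probability measures $\nu\ge\eta\nu_0$ on $\Lambda$. For $\nu\in\mathcal M_\eta$, give $\widetilde X$ the metric
\begin{equation}\label{metric}
\tfrac14\rho_\nu|\mathrm d\xi|^2,\qquad\rho_\nu=\Delta f_\nu=4\int|\tau_\lambda'|^2\dd\nu>0 .
\end{equation}
This is the metric induced by the holomorphic curve $\mathcal R:\xi\mapsto(\tau_\lambda(\xi))_\lambda\in L^2(\nu)$, and it is real-analytic. Its curvature is negative because
\[
\Delta\log\|\mathcal R'\|^2=4\,\frac{\|\mathcal R'\|^2\|\mathcal R''\|^2-|\langle\mathcal R'',\mathcal R'\rangle|^2}{\|\mathcal R'\|^4}>0 .
\]
The inequality is strict since $\tau_\lambda''/\tau_\lambda'$ is injective in $\lambda$ and $\nu$ is not a point mass.

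The metric is also complete. Every boundary point of $X$ in the Riemann sphere is the pole of some $\tau_{\lambda_*}$, and as $\xi$ tends to that point, $\tau_\lambda(\xi)\to\lambda/(\lambda-\lambda_*)$. Since $\int\lambda^2(\lambda-\lambda_*)^{-2}\dd\nu_0=\infty$, Fatou's lemma gives $\|\mathcal R(\xi)\|\to\infty$. So every path leaving all compact subsets of $X$ has infinite length, and completeness passes to $\widetilde X$.

Lemma \ref{HS} therefore applies with $p=\tilde1$ and gives domains $D_\nu(\theta)$. Define the \emph{arrival time} $\theta(\nu)$ as the unique $\theta$ with $\tilde0\in\partial D_\nu(\theta)$. Let $\widetilde\Phi_\nu$ map $\mathbb H$ conformally onto $D_\nu(\theta(\nu))$, and let $\Phi_\nu$ be its projection to $X$. We normalize by $\widetilde\Phi_\nu(1)=\tilde1$ and $\Phi_\nu'(1)<0$.

\begin{lem}\label{flow}
Let $\nu,\nu_1,\nu_2\in\mathcal M_\eta$.

(i) If $\rho_{\nu_1}/\theta_1\ge\rho_{\nu_2}/\theta_2$ on $D_{\nu_1}(\theta_1)$, then $D_{\nu_1}(\theta_1)\subset D_{\nu_2}(\theta_2)$.

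(ii) The function $f_\nu$ has a minorant of level $\theta(\nu)$.

(iii) The map $\Phi_\nu$ is admissible, and
\begin{equation}\label{mean}
\theta(\nu)=\int e_\lambda(\Phi_\nu)\dd\nu=\min_{\Phi\ \rm admissible}\int e_\lambda(\Phi)\dd\nu .
\end{equation}
\end{lem}

\emph{Proof}: We first construct a potential for $D=D_\nu(\theta)$. Let $\varphi$ map the unit disc conformally onto $D$, with $\varphi(0)=\tilde1$. It extends conformally across the circle because $\partial D$ is analytic. The function
\[
\hat\rho=\Delta(f_\nu\circ\varphi)=4\int|(\tau_\lambda\circ\varphi)'|^2\dd\nu
\]
is smooth and subharmonic on the closed disc. Solve $\Delta V_1=\hat\rho-4\theta$ with $V_1=0$ on the circle. By Lemma \ref{HS}, $\hat\rho-4\theta$ is orthogonal to all harmonic polynomials. Green's formula then shows that the normal derivative of $V_1$ vanishes on the circle. Moreover, $\Delta^2V_1=\Delta\hat\rho\ge0$. The Green function of $\Delta^2$ on the disc with these boundary conditions is positive (see \cite{dkss}), so $V_1\ge0$. Consequently,
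\begin{equation}\label{pot}
V(\varphi(\zeta))=V_1(\zeta)+\theta\big(|\zeta|^2-1-\log|\zeta|^2\big)
\end{equation}
is positive in $D$ and vanishes to second order on $\partial D$. Extend $V$ by zero to $\widetilde X$. In the sense of distributions,
\begin{equation}\label{lap}
\Delta V=\rho_\nu\mathbf 1_D-4\pi\theta\,\delta_{\tilde1}.
\end{equation}

(i) Let $V^{(1)},V^{(2)}$ be the two potentials. In $V^{(1)}/\theta_1-V^{(2)}/\theta_2$ the poles cancel. By \eqref{lap}, this function is subharmonic in $D_{\nu_1}(\theta_1)$, and it is nonpositive on the boundary. Hence $V^{(2)}>0$ in $D_{\nu_1}(\theta_1)$, which is the claim.

(ii) Take $\theta=\theta(\nu)$ and $U=f_\nu-V\le f_\nu$. By \eqref{lap}, $U$ is subharmonic, and $U-2\theta\log|\xi-1|$ is harmonic near $\tilde1$. Since $\tilde0\in\partial D$, we have $U=O(|\xi|^2)$ at $\tilde0$.

(iii) Complex conjugation lifts to an isometric involution $\iota$ of $\widetilde X$ that fixes the chosen lift of $[0,1]$ pointwise. The argument for (i), applied to $V$ and $V\circ\iota$, gives $\iota(D)=D$. Uniqueness of the normalized conformal map gives $\widetilde\Phi_\nu(\bar s)=\iota(\widetilde\Phi_\nu(s))$. Thus $\Phi_\nu$ is real, and the fixed boundary point $\tilde0$ is the image of $s=0$ or of $s=\infty$. On $(0,\infty)$ the derivative of $\Phi_\nu$ does not vanish, so $\Phi_\nu$ decreases and $\Phi_\nu(0)>1$. Hence $\widetilde\Phi_\nu(\infty)=\tilde0$, and $\Phi_\nu$ is admissible.

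Now repeat the proof of Lemma \ref{sum} with $T=\Phi_\nu$, taking $\varphi(\zeta)=\widetilde\Phi_\nu(s)$ and $\zeta=(s-1)/(s+1)$. By \eqref{pot},
\[
W=f_\nu\circ\varphi-V_1-\theta(|\zeta|^2-1).
\]
This function is harmonic, is continuous on the closed disc, and has boundary values $F$. So \eqref{pois} is an equality, and its limit is the first equality in \eqref{mean}. The second follows from (ii) and \eqref{weak}. $\blacksquare$

\begin{thm}\label{main}
Let $\Lambda$ be a finite set or a compact interval as above. Then
\begin{equation}\label{dual}
c^+(\Lambda)=c(\Lambda)=\sup_{0<\eta<1}\ \max_{\nu\in\mathcal M_\eta}\theta(\nu),
\end{equation}
and every maximizer $\nu$ in $\mathcal M_\eta$ satisfies
\begin{equation}\label{near}
\max_{\lambda\in\Lambda}e_\lambda(\Phi_\nu)\le\frac{\theta(\nu)}{1-\eta}.
\end{equation}
Consequently, under Assumptions 1 and 2, the following hold for protocols \eqref{prot}.

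(I) If $\Lambda$ is an interval, then $\gamma^*(\mathcal G)=c(\Lambda)$ for every agent.

(II) If $\Lambda$ is finite, in particular if $\mathcal G$ is a single topology, then $\gamma^*(\mathcal G)\le c(\Lambda)$ for every agent. Equality holds for single-input agents with exactly one unstable pole.

In both cases, every factor above $c(\Lambda)$ is achieved by protocols \eqref{opt} built from $\Phi_\nu$, with $\eta$ small.
\end{thm}

\emph{Proof}: By \eqref{mean}, $\theta(\cdot)$ is an infimum of weak-$*$ continuous functions. It is therefore upper semicontinuous and attains its maximum on the compact set $\mathcal M_\eta$. Write a maximizer as $\nu=(1-\eta)\nu'+\eta\nu_0$, and put $\theta=\theta(\nu)$. Fix $\lambda_*\in\Lambda$. For $0<\beta<1$, let
\[
\nu_\beta=\nu+\beta(1-\eta)(\delta_{\lambda_*}-\nu')\in\mathcal M_\eta,\qquad
\theta_\beta=\theta(\nu_\beta),\qquad\Phi_\beta=\Phi_{\nu_\beta}.
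\]
Since $\nu_\beta\ge(1-\beta)\nu$, formula \eqref{mean} and maximality give $(1-\beta)\theta\le\theta_\beta\le\theta$. They also give
\[
\theta\ge\theta_\beta=\int e_\lambda(\Phi_\beta)\dd\nu_\beta
\ge\theta+\beta(1-\eta)\Big(e_{\lambda_*}(\Phi_\beta)-\int e_\lambda(\Phi_\beta)\dd\nu'\Big).
\]
Using $\nu_\beta\ge(1-\eta)(1-\beta)\nu'$, we obtain
\begin{equation}\label{pert}
e_{\lambda_*}(\Phi_\beta)\le\int e_\lambda(\Phi_\beta)\dd\nu'\le\frac{\theta}{(1-\eta)(1-\beta)} .
\end{equation}

Next let $\beta\to0$. We have $\rho_{\nu_\beta}/\theta_\beta\ge(1-\beta)\rho_\nu/\theta$ everywhere, and $\rho_{\nu_\beta}/\theta_\beta\to\rho_\nu/\theta$ uniformly on compact sets. For each $\theta'<\theta$ and all small $\beta$, Lemma \ref{flow}(i) therefore gives
\[
D_\nu(\theta')\subset D_{\nu_\beta}(\theta_\beta)\subset D_\nu\big(\theta/(1-\beta)\big).
\]
By Lemma \ref{HS}, the domains on the left exhaust $D_\nu(\theta)$, and those on the right shrink to its closure. Identify $\widetilde X$ conformally with the disc or the plane. The Carath\'eodory kernel theorem \cite{pom} then shows that $\Phi_\beta\to\Phi_\nu$ locally uniformly in $\mathbb H$. The Hardy $H_2$ norm is lower semicontinuous under this convergence, by Fatou's lemma on vertical lines. So \eqref{pert} yields $e_{\lambda_*}(\Phi_\nu)\le\theta/(1-\eta)$. As $\lambda_*$ is arbitrary, \eqref{near} holds.

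Lemma \ref{flow}(ii), Theorem \ref{sand} and \eqref{near} now give
\[
\theta(\nu)\le c(\Lambda)\le c^+(\Lambda)\le\frac{\theta(\nu)}{1-\eta}.
\]
Letting $\eta\to0$ proves \eqref{dual}. The remaining statements follow from Theorem \ref{sand} and Lemma \ref{real}. $\blacksquare$

In case (I), the least factor depends only on $\kappa$. The order of the agents, the number of their inputs and the positions of their poles affect the least budget only through $J_{\rm c}$.

\section{Switching connected communication topology cases}
Let $\Lambda=[\lmin,\lmax]$. A switching topology is a piecewise constant signal whose values are topologies with all nonzero eigenvalues in $\Lambda$. It has dwell time $T_{\rm d}$ if every interval of constancy, including the first, has length at least $T_{\rm d}$. Let $\mathcal S$ be the family of all such signals, over all $N$ and all $T_{\rm d}>0$. Put
\[
\lambda_0=\frac{\lmin+\lmax}2,\qquad r=\frac{\kappa-1}{\kappa+1},\qquad
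c_{\rm s}=\frac1{1-r^2}=\frac{(\kappa+1)^2}{4\kappa}.
\]

\begin{thm}\label{sw}
Under Assumptions 1 and 2, the following hold.

(I) For $\gamma>c(\Lambda)$ and $\varepsilon>0$, there are a protocol and a $T_{\rm d}$, both independent of $N$, such that consensus and \eqref{budget} hold for all signals with dwell time $T_{\rm d}$.

(II) For every agent, $c(\Lambda)\le\gamma^*(\mathcal S)\le c_{\rm s}$, and static protocols give the upper bound.

(III) For the agents $\dot x_m=ax_m+u_m$, $y_m=x_m\in\mathbb R$, with $a>0$, one has $\gamma^*(\mathcal S)=c_{\rm s}>c(\Lambda)$.
\end{thm}

\emph{Proof}: (I) Take a protocol from Theorem \ref{main} for $\gamma$ and $\varepsilon/2$. Its modal matrices form a compact family of Hurwitz matrices. On each interval of constancy, the disagreement of $(x_o,z)$ therefore has a transition matrix of norm at most $Me^{-bt}$, with $M,b>0$ independent of the topology and of $N$. If $\vartheta=Me^{-bT_{\rm d}}<1$, consensus follows. When $z_m(0)=0$, the average of the $z_m$ stays zero, so $\|u\|$ is bounded by a fixed multiple of the disagreement. The energy after the first switch is thus at most a constant times $\vartheta^2(1-\vartheta^2)^{-1}\Delta_0$. This is at most $\varepsilon\Delta_0/2$ for large $T_{\rm d}$.

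(II) The lower bound holds because $\mathcal S$ contains the constant signals. For the upper bound, let $u_m=gB_+^TP_\alpha H\tilde y_m$ with $g=c_{\rm s}/\lambda_0$. Put $\mathcal V=\sum_m(x_m^+-\bar x^+)^TP_\alpha(x_m^+-\bar x^+)$, and let $v$ stack the vectors $B_+^TP_\alpha(x_m^+-\bar x^+)$. By \eqref{ric},
\[
\|u\|^2+c_{\rm s}(\dot{\mathcal V}+2\alpha\mathcal V)
=g^2v^T\big((L-\lmin I)(L-\lmax I)\otimes I\big)v\le0 .
\]
This gives consensus and $J_{\rm e}\le c_{\rm s}\mathcal V(0)$. Now take $\alpha$ small.

(III) Let a protocol achieve consensus and satisfy \eqref{budget} on $\mathcal S$. We first show that switching can imitate a complex eigenvalue $\lambda=\lambda_0(1-r\zeta)$ with $|\zeta|\le1$. Let $(y,z)$ solve the modal closed loop for this $\lambda$, with $y(0)=1$ and $z(0)=0$, and let $u$ be its input. Put $\varrho=r|\zeta|$. There is a measurable function $\phi(t)$ of modulus one such that
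\[
\lambda y=\lambda_0(y-\varrho\phi\bar y).
\]
For $N\ge3$, index the agents by $\mathbb Z_N$, and let $M_j$ be the permutation matrix of $m\mapsto j-m$. Then
\[
L_j=\lambda_0\big(I-(1-\varrho)N^{-1}\mathbf 1\mathbf 1^T-\varrho M_j\big)
\]
is the Laplacian matrix of a connected undirected graph, with nonzero eigenvalues $\lambda_0(1\pm\varrho)\in\Lambda$. On vectors with entries $\re(ye^{2\pi im/N})$, whose squared norm is $N|y|^2/2$, it acts by
$y\mapsto\lambda_0(y-\varrho e^{-2\pi ij/N}\bar y)$.

On any interval $[0,t_1]$, approximate $\phi$ in $L^2$ by step functions whose values are $N$th roots of unity, with $N\to\infty$. Continued constantly after $t_1$, these define members of $\mathcal S$. By Gronwall's inequality, the complex amplitudes of their states converge uniformly on $[0,t_1]$ to $(y,z)$. Those of their inputs converge to $u$ in $L^2$. Since $P_0=2a$, inequality \eqref{budget} gives
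\begin{equation}\label{cplx}
\int_0^\infty|u|^2\dd t\le2a\gamma+\varepsilon\qquad(|\zeta|\le1).
\end{equation}

Let $T=T_{\lambda_0}$, defined as in the proof of Theorem \ref{sand}. It is stable and strictly proper, and $T(a)=1$. The transform of $u$ is $-(1-r\zeta)T/(1-r\zeta T)$. By \eqref{cplx}, it has no pole in $\overline{\mathbb H}$ for any $|\zeta|\le1$. Hence $T$ takes values in $Y=\{|\xi|<1/r\}$. By Parseval's identity, the mean of $|(1-r\zeta)\xi/(1-r\zeta\xi)|^2$ over $|\zeta|=1$ is
\[
f(\xi)=|\xi|^2(1+r^2Q),\qquad Q=\frac{|1-\xi|^2}{1-r^2|\xi|^2}.
\]
We claim that
\[
U(\xi)=2\re\xi+2c_{\rm s}\log\left|\frac{1-\xi}{1-r^2\xi}\right|
\]
is a minorant of $f$ of level $c_{\rm s}$. It is harmonic on $Y\setminus\{1\}$ and is $O(|\xi|^2)$ at $0$. The identity
$|1-r^2\xi|^2=r^2|1-\xi|^2+(1-r^2)(1-r^2|\xi|^2)$
and the inequality $\log x\le x-1$ give
\[
U-2\re\xi=c_{\rm s}\log\frac{Q}{1+r^2(Q-1)}\le\frac{Q-1}{1+r^2(Q-1)}\le Q-1=f-2\re\xi .
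\]
This proves the claim. Averaging \eqref{cplx} over $|\zeta|=1$ and applying Lemma \ref{sum} gives $2ac_{\rm s}\le2a\gamma+\varepsilon$. Hence $\gamma^*(\mathcal S)=c_{\rm s}$.

It remains to show that $c(\Lambda)<c_{\rm s}$. Put $g_\lambda=(1+1/\kappa)\mu$. For small $\beta\ge0$, the formula
\[
\tau_\lambda(\Phi(s))=\frac{g_\lambda}{g_\lambda+s-1+\beta(s-1)^2/(s+1)^2}
\]
defines an admissible map $\Phi$. At $\beta=0$ we have $e_\lambda=g_\lambda^2/(4(g_\lambda-1))$. This equals $c_{\rm s}$ at the endpoints of $\Lambda$ and is smaller inside. A residue computation gives
\[
\frac{\partial e_\lambda}{\partial\beta}\Big|_{\beta=0}=-\frac{(g_\lambda-2)^2}{4(g_\lambda-1)^2},
\]
which is negative near both endpoints. So $\max_\lambda e_\lambda<c_{\rm s}$ for small $\beta>0$. $\blacksquare$

\section{An explicit example}
We now compute $c(\Lambda)$ for topologies with two distinct nonzero Laplacian eigenvalues, such as stars and connected noncomplete strongly regular graphs. Put $\ell=\log\kappa$ and $\psi(v)=e^{-2v}-1+2v\ge0$. Integrals in this section are over $\omega\in\mathbb R$ unless indicated otherwise.

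\begin{thm}\label{star}
If $\Lambda=\{\lmin,\lmax\}$, then
\begin{equation}\label{two}
c(\Lambda)=\frac1{4\pi(\kappa-1)^2}\ \inf_v\ \max\Big\{\kappa^2\int\psi(v),\ \int\psi(-v)\Big\},
\end{equation}
where $v$ ranges over the even real measurable functions with $(1+\omega^2)v$ bounded and $\int v/(1+\omega^2)=\pi\ell$. As $\kappa\to\infty$,
\begin{equation}\label{asy}
c(\Lambda)\sim\frac2{\pi^2}\,\frac{(\log\kappa)^2}{\log\log\kappa}.
\end{equation}
\end{thm}

\emph{Proof}: The admissible maps are given by $1+(\kappa-1)\Phi=e^g$, where $g$ is real and holomorphic on $\overline{\mathbb H}$, $g(\infty)=0$ and $g(1)=\ell$. Then
\[
\tau_{\lmin}(\Phi)=\frac{e^g-1}{\kappa-1},\qquad\tau_{\lmax}(\Phi)=\frac{\kappa(1-e^{-g})}{\kappa-1}.
\]
With $v=\re g(i\omega)$, we have $|1-e^{-g}|^2=\psi(v)+2\re(1-g-e^{-g})$. The function $1-g-e^{-g}$ is holomorphic and $O(s^{-2})$, so its integral along the imaginary axis vanishes. The same holds for $-g$. Thus $\max_\lambda e_\lambda(\Phi)$ is the objective in \eqref{two}. The constraint is Poisson's formula for $g(1)$, and $v=O(\omega^{-2})$ because $g$ is real.

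Conversely, let $v$ be feasible. Transfer $(1+\omega^2)v$ to the unit circle by $\zeta=(i\omega-1)/(i\omega+1)$, take its Fej\'er means, and divide them by $1+\omega^2$. The results are real parts of real polynomials in $\zeta$ that vanish at $\zeta=1$. After rescaling by factors tending to one, they give admissible maps. By dominated convergence, their costs tend to that of $v$. Together with \eqref{dual}, this proves \eqref{two}.

For the upper bound in \eqref{asy}, fix $0<\delta<1/2$ and set
\[
b=\ell+(1-\delta)\log\ell,\qquad R=\frac{2\ell}{\pi(1-2\delta)\log\ell},\qquad
v=\big(b-\tfrac12\log(1+\omega^2)\big)\mathbf 1_{|\omega|\le R}.
\]
For large $\ell$, we have $v\ge0$ and
\[
\frac1\pi\int\frac{v}{1+\omega^2}\ge b\Big(1-\frac2{\pi R}\Big)-\log2\ge\ell .
\]
Scaling $v$ down to meet the constraint decreases both integrals in \eqref{two}. Moreover, $\int\psi(v)\le4Rb$ and $\int\psi(-v)\le\pi e^{2b}=\pi\kappa^2\ell^{2-2\delta}$. Hence
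\[
c(\Lambda)\le(1+o(1))\frac{2\ell^2}{\pi^2(1-2\delta)\log\ell},
\]
and $\delta$ can be taken arbitrarily small.

For the lower bound, let a feasible $v$ have cost $\gamma$. We may assume $\gamma\le\ell^2$. Then $\int\psi(v)\le4\pi\gamma$ and $\int\psi(-v)\le4\pi\ell^2\kappa^2$. Put
\[
R=\frac{2\ell}{\pi\log\ell},\qquad p=\frac{R^2}{1+\omega^2},\qquad p_1=\min(p,1),\qquad p_2=p-p_1 .
\]
We have $\int p_1=4R+O(1)$, so $Z=\int p_2=\pi R^2-4R+O(1)$. Since $2v\le\psi(v)+1$,
\[
\int p_1v\le2\pi\gamma+O(R).
\]
The function $p_2$ is at most $R^2$ and is supported in $[-R,R]$, and $e^{2v}\le2\psi(-v)+2$. Jensen's inequality gives
\[
\int p_2v\le\frac Z2\log\Big(\frac{R^2}Z\int_{-R}^Re^{2v}\Big)\le Z\big(\ell+\log\ell+O(1)\big).
\]
The two left sides add up to $\pi R^2\ell$. Therefore
\[
2\pi\gamma\ge4R\ell-\pi R^2\log\ell-O(R^2+\ell)=(1-o(1))\frac{4\ell^2}{\pi\log\ell},
\]
which proves \eqref{asy}. $\blacksquare$

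A star with $N\ge3$ agents and unit weights has $\Lambda=\{1,N\}$. By Theorems \ref{main} and \ref{star}, a factor $(2/\pi^2+o(1))(\log N)^2/\log\log N$ suffices for every agent satisfying Assumptions 1 and 2. For first-order agents it cannot be improved, while the best static gain gives $(N+1)^2/(4N)$.

\section{Conclusions}
Under Assumptions 1 and 2, the least budget factor of linear time-invariant relative-output protocols was characterized by a linear program, and protocols approaching it were obtained from Hele-Shaw domains. For a fixed topology with eigenvalues known only to lie in an interval, the factor is exact for every agent. For a known topology, it is the best factor valid for all agents, and it is exact for single-input agents with one unstable pole. Sufficiently slow switching preserves the interval factor up to an arbitrarily small error. Arbitrarily fast switching raises it to $(\kappa+1)^2/(4\kappa)$ for first-order agents. For other agents on a known topology, and for higher-order agents under fast switching, only bounds were proved. Directed and jointly connected topologies were not treated.

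\end{document}
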